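# Local Finiteness and Higman's Property Are Undecidable for Positive Varieties of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two properties are commonly used to infer a class of regular languages from positive data: the class is finite over every alphabet, or its languages are upper sets of a well quasi-order. For varieties given by finitely many identities, the first property is decidable. We prove that both are undecidable for positive varieties given by finitely many inequalities whose variables stand for nonempty words, even when all the languages are star-free. The same reduction applies to finite elasticity, to inference with an ordinal mind change bound and to finiteness of the VC dimension. A second reduction shows that identifiability in the limit from positive data is undecidable for such varieties over a two-letter alphabet.

## 1 Introduction

Shinohara and Arimura [1] used Higman's theorem [2] to prove that unbounded unions of regular pattern languages with bounded constant segments are identifiable from positive data. De Brecht and Yamamoto [3] bounded the number of mind changes by an ordinal. Cano and García [4] obtained an inference algorithm by placing these languages in the positive varieties $\mathcal{LJ}^+_k$, following a scheme of García and Ruiz [5]. Their work suggests a general method: describe a class by algebraic laws, and read from the laws how the class can be inferred.

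The method asks whether the laws make the class finite over every alphabet (*local finiteness*) or, more generally, generate a well quasi-order on words (*Higman's property*). For identities, local finiteness is well understood. Let $Z_1=x_1$ and $Z_{n+1}=Z_nx_{n+1}Z_n$. Using Zelmanov's solution of the restricted Burnside problem, Sapir [6, 7] proved that finitely many identities define a locally finite variety of languages if and only if they imply nontrivial identities of the forms $x^i=x^j$ and $Z_n=w$. This condition is decidable (see also [8]), although deciding whether one identity follows from others is impossible in general [9, 10].

The classes of [4] are not closed under complement, so they require inequalities. Criteria for well quasi-orders are known for insertion rules [11], and have been studied for rules arising from finite ordered semigroups [12]. Those rules contain no variables.

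In this work we show that, for inequalities, local finiteness and Higman's property are undecidable (Theorems 1 and 2). Thus Sapir's criterion has no effective extension to ordered semigroups. Nor can one decide whether a positive variety consists of unions of regular pattern languages with bounded constant segments. Throughout, variables in laws stand for nonempty words.

The difficulty is that a law capable of forcing local finiteness must apply to every long word over every alphabet. It therefore applies inside any long encoding of a computation, and may corrupt it. We store counters in the lengths of a bounded number of words, use a divisibility property of the period-doubling word to make them reliable, and prove that each interference with an encoding takes place at a smaller scale.

Simulating machines by laws is a classical technique [8], and our use of recurrent words comes from [6]. Theorem 3, on identification in the limit over two letters, has a separate and simpler proof, which follows Murskiĭ's idea [9] of computing on square-free words.

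## 2 Preliminaries

Alphabets are finite. For a word $g$, we write $g[i,j]$ for the factor formed by the letters $i+1,\dots,j$. A word has *period* $\tau$ if any two of its letters at distance $\tau$ are equal. An infinite word is *recurrent* if each of its factors occurs infinitely often. We use the following standard facts [13].

- A word of length at least $\sigma+\tau$ with periods $\sigma$ and $\tau$ has period $\gcd(\sigma,\tau)$ (Fine and Wilf).
- A primitive word of length $\tau$ has $\tau$ distinct conjugates, all primitive.
- An infinite factor-closed language contains all the factors of some recurrent word.
- There are arbitrarily long square-free words on three letters.

A class is *identifiable in the limit* from positive data if some algorithm converges to a description of each member on every enumeration of that member [14]. Finite classes of regular languages are identifiable. In an identifiable class, every $L$ has a finite subset $T$, a *telltale*, such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$ [15]. A learner has an *ordinal mind change bound* if it keeps an ordinal counter that decreases whenever its conjecture changes. A class has *infinite elasticity* if there are words $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ such that each $L_n$ contains $w_0,\dots,w_{n-1}$ but not $w_n$.

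### 2.1 Formal Languages

Let $X$ be a countable set of variables. A *law* is an inequality $u\le v$ with $u,v\in X^+$. Given a finite set $E$ of laws, $\le_E$ is the least quasi-order on $\Sigma^+$ such that
$$p\,\varphi(u)\,q\ \le_E\ p\,\varphi(v)\,q$$
for every law $u\le v$ of $E$, every morphism $\varphi:X^+\to\Sigma^+$ and all $p,q\in\Sigma^*$.

We denote by $\mathcal V_E(\Sigma)$ the set of regular languages of $\Sigma^+$ that are upward closed for $\le_E$. This is the positive variety corresponding to the finite ordered semigroups that satisfy $E$ [16]. For instance, $x\le xy$ and $x\le yx$ generate the subword order, which is a well quasi-order, and define a variety that is not locally finite.

### 2.2 Patterns

A *regular pattern* is a word on $\Sigma\cup X$ in which no variable is repeated. As in [4], its language is obtained by replacing the variables by words of $\Sigma^*$.

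For $p_1,\dots,p_n\in X^+$ we write
$$\langle p_1,\dots,p_n\rangle=y_0\,p_1\,y_1\cdots p_n\,y_n,$$
where the $y_i$ are new variables. Once such an expression is given a name, all uses of that name have the same variables. For words on $\Sigma$, "a word of the form $\langle p_1,\dots,p_n\rangle$" means that the $y_i$ are nonempty words. Given any factors $p_1,\dots,p_n$ of a recurrent word, it has a factor of this form, with the $y_i$ as long as we wish.

### 2.3 The Period-Doubling Word

Let $\nu(i)$ be the exponent of $2$ in $i$. Let $d=d_1d_2\cdots$ be the word on $\{0,1\}$ with $d_i=\nu(i)\bmod 2$. It is recurrent, since $d_{i+2^n}=d_i$ for $i<2^n$. We call its factors *clean*.

**Lemma 1.** *If $u$ occurs in $d$ at two positions at distance $D>0$, then $|u|<4\cdot2^{\nu(D)}$. Consequently, a clean word with period $\tau$ has length less than $5\tau$.*

*Proof.* Let $j=\nu(D)$. Among any $2^{j+2}$ consecutive positive integers there is an $i$ with $\nu(i)=j+1$. Then $\nu(i+D)=j$, so $d_i\ne d_{i+D}$. For the second statement, take $D=\tau$. $\square$

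## 3 Simulating a Counter Machine

In this section we associate a finite set of laws with a deterministic two-counter machine $\mathcal M$. The states are $1,\dots,m$. The machine starts in state $1$ with both counters zero, and halts in state $m$. An instruction either increments a counter, or tests a counter and decrements it if it is positive. Halting is undecidable [17].

Fix the constants
$$s=m+6,\qquad k=10^4,\qquad C=7k(s+1),\qquad \Lambda=22C .$$

### 3.1 Configurations

Let $\pi(n)$ be the least power of two that is at least $n$. Given integers $0<\alpha<\beta$, a pair *represents the value $j$* if it equals $(n_{j+1},n_j)$ for some sequence
$$\alpha=n_0<\beta=n_1<\dots<n_{j+1},\qquad n_{i+1}\equiv n_{i-1}\pmod{\pi(n_i)}\quad(1\le i\le j).$$

*Example 1.* For $\alpha=1$ and $\beta=5$, the pairs $(5,1)$, $(33,5)$ and $(261,33)$ represent $0$, $1$ and $2$. The pair $(65,5)$ also represents $1$. Thus incrementing involves a choice, whereas decrementing does not.

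An $s$-tuple of positive integers
$$(\alpha,\beta,\varepsilon_1,\dots,\varepsilon_m,N_1,M_1,N_2,M_2)$$
*encodes* the configuration $(q,j_1,j_2)$ if $\alpha<\beta$, $\varepsilon_q=\beta$, all other $\varepsilon_i$ equal $\alpha$, and $(N_i,M_i)$ represents $j_i$ for $i=1,2$. The tuple is *sound* if it encodes a configuration reached by $\mathcal M$.

Let $a,b,v,r,y$ be variables. For pairs $\mathbf c,\mathbf c'$ of words of $X^+$, put
$$T_q(\mathbf c,\mathbf c')=(a,b,e_1,\dots,e_m,\mathbf c,\mathbf c'),$$
where $e_q=b$ and all other $e_i$ equal $a$. Put also $G=r\langle v,v,v,v\rangle$.

An instruction at state $q$ on the first counter gives the following *moves*. Here $q'$ is the next state in the case concerned, and $\mathbf c$ is a pair of new variables.

- Increment: $T_q((v,r),\mathbf c)\to T_{q'}((Gyr,v),\mathbf c)$.
- Zero test: $T_q((b,a),\mathbf c)\to T_{q'}((b,a),\mathbf c)$.
- Decrement: $T_q((Gyr,v),\mathbf c)\to T_{q'}((v,r),\mathbf c)$, with $v$ replaced everywhere, also in $G$, by one copy of $\langle r,a\rangle$.

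The second counter is treated symmetrically. The *initial tuple* is $T_1((b,a),(b,a))$, with $b$ replaced everywhere by one copy of $\langle a,a\rangle$. The *final tuple* is $T_m(\mathbf c,\mathbf c')$, with four new variables in $\mathbf c,\mathbf c'$.

### 3.2 The Laws

There is one law for the initial tuple, one for each move and one for the final tuple. In each case, form the list $\mathcal L$ of all entries of the tuple or tuples concerned. For an increment or a decrement, add $GyG$ to the list. Define
$$F=\langle\mathcal L,\mathcal L,\mathcal L,\mathcal L\rangle,\qquad A=\langle F,\dots,F\rangle,\qquad Q=\langle F,\dots,F\rangle,$$
$$W=AQ,\qquad Y=\langle W,\dots,W\rangle,\qquad P=\langle Y,Y\rangle\,A ,$$
where each of $A$, $Q$ and $Y$ has $\Lambda$ arguments. We call $F$ the *frame*. The *marker* of a tuple $\mathbf v=(v_1,\dots,v_s)$ is
$$M(\mathbf v)=F^kv_1F^kv_2\cdots F^kv_sF^k .$$

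**Definition 1.** *The set $E(\mathcal M)$ consists of the following laws, each built with its own frame, where $z,z'$ are new variables:*
$$PQ\le P\,M(\mathbf v)\,Q\qquad\text{for the initial tuple }\mathbf v,\tag{1}$$
$$P\,M(\mathbf v)\,Q\le P\,M(\mathbf v')\,Q\qquad\text{for each move }\mathbf v\to\mathbf v',\tag{2}$$
$$P\,M(\mathbf v)\,Q\,z\le PQ\,z'\qquad\text{for the final tuple }\mathbf v.\tag{3}$$

Until Section 5.2 we write $E$ for $E(\mathcal M)$. Identifying all variables of (3) other than $z,z'$ gives $x^iz\le x^jz'$ with $j<i$. Replacing $z,z'$ by suitable powers of $x$ gives both $x^{i+1}\le x^{i+2}$ and $x^{i+2}\le x^{i+1}$. Hence all languages of $\mathcal V_E$ have aperiodic syntactic semigroups, so they are star-free.

The *data* of a tuple under a morphism $\varphi$ are the lengths of the images of its entries.

**Lemma 2.** *Let $\mathbf v\to\mathbf v'$ be a move with frame $F$. If $\varphi(F)$ is clean and the data of $\mathbf v$ are sound, then the data of $\mathbf v'$ are sound.*

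*Proof.* We omit $\varphi$. Since $|a|<|b|$, the data of $T_q$ can only encode state $q$. The pair $(|b|,|a|)$ can only represent $0$. This settles the zero test.

In the other two cases $GyG$ is clean. Lemma 1 gives $4\cdot2^{\nu(|Gy|)}>|G|>4|v|$, so
$$|Gyr|\equiv|r|\pmod{\pi(|v|)} .$$
For an increment, appending $|Gyr|$ to the representing sequence increases the value by one.

For a decrement, write $(|Gyr|,|v|)=(n_{j+1},n_j)$. Since $v$ has the form $\langle r,a\rangle$, we have $n_j>|a|$, so $j\ge1$. The numbers $|r|$ and $n_{j-1}$ lie strictly between $0$ and $n_j$ and are congruent modulo $\pi(n_j)$. They are therefore equal, and $(|v|,|r|)$ represents $j-1$. $\square$

**Proposition 1.** *If $\mathcal M$ halts, then for every alphabet $\Sigma$ there is an $\ell$ such that $uz\le_Euz'$ for all $u\in\Sigma^\ell$ and $z,z'\in\Sigma^+$.*

*Proof.* Call $u$ *absorbing* if $uz\le_Euz'$ for all nonempty $z,z'$. A word with an absorbing factor is absorbing. If the statement fails, there is thus a recurrent word $\xi$ with no absorbing factor.

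We choose factors $w_0,w_1,\dots$ of $\xi$. Let $w_0$ be a letter, and let $w_1$ have the form $\langle w_0,w_0\rangle$. For $j\ge1$, choose a factor $G_j$ of the form $w_{j-1}\langle w_j,w_j,w_j,w_j\rangle$, and then a factor $G_jy_jG_j$ with $y_j$ nonempty. Put $w_{j+1}=G_jy_jw_{j-1}$, which is a prefix of that factor. Every $w_j$ contains $w_0$, so $w_j$ has the form $\langle w_{j-1},w_0\rangle$ for $j\ge1$.

Take $a=w_0$ and $b=w_1$, and store the counter value $j$ as $(w_{j+1},w_j)$. The halting computation becomes a finite sequence of instances of moves, from an instance of the initial tuple to an instance of the final tuple. All words in the corresponding lists $\mathcal L$ are factors of $\xi$. So each frame involved has an instance, extending the chosen values, that is a factor of $\xi$.

Choose one factor of $\xi$ containing all these instances. A frame begins and ends with variables occurring nowhere else in it. Hence this single factor is an instance of every frame involved, with the same values for the entries of the list. Use it as the value of $F$. By recurrence, we can then choose values of $A,Q,Y,P$, common to all the laws involved, such that $PQ$ is a factor of $\xi$.

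Applying (1), then (2) along the computation, and finally (3), gives $PQz\le_EPQz'$ for all nonempty $z,z'$. So $\xi$ has an absorbing factor, a contradiction. $\square$

## 4 Separating Clean Words

In this section $\mathcal M$ does not halt and $\{0,1\}\subseteq\Sigma$. We construct upward closed languages by controlling a prefix of each word. The rest of the word is arbitrary, and may contain false computations.

### 4.1 Guarded Words

**Definition 2.** *A* core *of scale $\tau$ is a word $R_0v_1R_1\cdots v_sR_s$ such that, for some clean primitive word $t$ of length $\tau$:*

- *$R_1,\dots,R_s$ are powers of $t$, and $R_0$ is a suffix of a power of $t$;*
- *$k\tau/2\le|R_j|\le5k\tau$ for all $j$;*
- *the $v_j$ are clean and nonempty, and $|v_1|+\dots+|v_s|<\tau$.*

*The $R_j$ are its* repetitions*, and $(|v_1|,\dots,|v_s|)$ are its* data*.*

Suppose that $\varphi(F)$ is clean. By Lemma 1, $\varphi(F)=t^e$ with $t$ primitive and $e\le4$. The frame contains four disjoint copies of its list, so the data of a tuple add up to less than $|\varphi(F)|/4\le|t|$. Thus the image of a marker is a core of scale $|t|$, whose repetitions have length between $k|t|$ and $4k|t|$.

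**Lemma 3.** *Let $K$ be a core of scale $\tau$.*

1. *For $1\le j\le16$, every factor of $K$ of length $(2j+1)\tau$ contains $j\tau$ consecutive letters of one repetition. In particular, no factor of length $11\tau$ is clean.*
2. *If $\sigma\le\tau/15$, then $K$ has no factor of length $15\sigma$ with period $\sigma$.*
3. *$K$ is a product of at most $6k(s+1)$ clean words of length at most $\tau$.*

*Proof.* The factor in (1) meets at most one $v_i$, which is shorter than $\tau$. The last assertion of (1) follows from Lemma 1 with $j=5$. For (3), cut $K$ into copies of $t$, the words $v_i$, and possibly an initial suffix of $t$. A factor of length $15\sigma\le\tau$ meets at most three of these pieces. It therefore contains a clean word of length $5\sigma$, and Lemma 1 gives (2). $\square$

A *buffer* of scale $\tau$ is a word of length $k\tau$ in which every factor followed by at least as many letters as its own length is clean. A *block* of scale $\tau$ is a core of scale $\tau$ with sound data, followed by a buffer of scale $\tau$. Its length is at most $C\tau$.

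**Definition 3.** *A word $f=f_0f_1\cdots f_r$, with $r\ge1$, is* guarded *if $f_0$ is clean and there are blocks $B_1,\dots,B_r$, of scales $\tau_1,\dots,\tau_r$, such that:*

- *$f_i$ is a nonempty prefix of $B_i$ for $1\le i<r$, and $f_r=B_r$;*
- *$\tau_{i+1}\le\tau_i/2$ for $1\le i<r$;*
- *$f_0\cdots f_{i-1}$ ends with a clean word of length $\Lambda\tau_i$, for $1\le i\le r$.*

For a guarded word we write $c_i=|f_0\cdots f_{i-1}|$, with $c_0=0$, and $h=|f|$. The scales decrease geometrically, so
$$h-c_i\le2C\tau_i=\Lambda\tau_i/11\qquad(1\le i\le r).\tag{4}$$
In particular $|f|\le2|f_0|$. A guarded word is never clean, since it contains a core.

The next lemma shows that the left context $P$ forces clean values on the variables of a law.

**Lemma 4.** *Suppose that a guarded word contains two disjoint occurrences of a word $Y$, and that $Y$ contains $\Lambda$ disjoint occurrences of a word $W$. Then $W$ is clean.*

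*Proof.* Assume that $W$ is not clean. In the first occurrence of $Y$, let $e_1<\dots<e_\Lambda$ be the end positions of the occurrences of $W$.

Suppose that $e_1\le c_i<e_\Lambda$ for some $i$. The first $W$ cannot lie in the clean word $f[c_i-\Lambda\tau_i,c_i]$, so it begins before that word. Then $|Y|>\Lambda\tau_i>h-c_i$ by (4). This leaves no room for the second occurrence of $Y$.

Hence the last $\Lambda-1$ occurrences of $W$ lie in a single $f_i$, and $i\ge1$. Cut $B_i$ into its buffer and the clean pieces of Lemma 3(3). Each of these occurrences crosses a cut or lies in the buffer. At most one lies in the buffer, since the first of two would be clean. So $\Lambda-1\le6k(s+1)+1$, which is false. $\square$

### 4.2 Reading a Marker

We now show that a marker beginning inside a guarded prefix either lies very near its end or reads one of its cores correctly.

**Lemma 5.** *Let $g$ have a guarded prefix $f$. Let $K'=g[c,c']$ be a core of scale $\sigma$ whose repetitions have length at least $k\sigma$. Assume that $\Lambda\sigma\le c<h$ and that $g[c-\Lambda\sigma,c]$ is clean. Then one of the following holds.*

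(a) *$h-k\tau_r\le c$ and $h\le c+k\sigma$.*

(b) *For some $i\ge1$, we have $\sigma=\tau_i$ and $|c-c_i|<11\sigma$, the core $K'$ has the same data as the core of $B_i$, and the factor of $g$ from $c_i$ to the end of the first repetition of $K'$ has period $\sigma$.*

*Proof.* Let $i$ be the largest index with $c_i<c+11\sigma$. We first claim that
$$i<r\quad\Longrightarrow\quad c_{i+1}>c'-\sigma .\tag{5}$$
Put $j=i+1$. We may assume that $c_j\le c'$. The word $g[c_j-11\sigma,c_j]$ is a factor of $K'$, so it is not clean. Hence $11\sigma>\Lambda\tau_j$. By (4), we obtain $h-c_j<\sigma$ and $15\tau_r<\sigma$. By Lemma 3(2), $K'$ cannot contain $B_r$. Thus $c'<h<c_j+\sigma$, which proves (5).

If $i=0$, then (5) places the factor $g[c+11\sigma,c'-\sigma]$ inside $f_0$, although it is not clean. So $i\ge1$.

Put $\tau=\tau_i$, and imagine the whole block $B_i$ written from position $c_i$. Let its core $K$ end at $e$ and its buffer at $h_i=e+k\tau$. By (5), $g$ agrees with this copy of $B_i$ from $c_i$ to $\min(c'-\sigma,h_i)$. Moreover, $c'-\sigma<h_i$ unless $i=r$.

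*Case 1: $e\le c+600\sigma$.* Let $x=\max(c,e)$. The word $g[x,x+5\sigma]$ lies in the first repetition of $K'$, so it is not clean. By the definition of a buffer,
$$h_i<x+10\sigma\le c+610\sigma<c'-\sigma .$$
Therefore $i=r$ and $h\le c+k\sigma$. To obtain (a), it remains to prove that $c\ge e$.

Suppose that $c<e$. Then $k\tau=h-e<610\sigma$, so $\sigma>15\tau$. Since $c<c_r+C\tau$, the clean word $g[c-\Lambda\sigma,c]$ begins before $c_r$. It cannot contain $g[c_r,c_r+5\tau]$, so $c<c_r+5\tau$. As $c'>h$, the core $K'$ contains $g[c_r+5\tau,c_r+20\tau]$, which has period $\tau$. This contradicts Lemma 3(2).

*Case 2: $e>c+600\sigma$.* The word $J=g[c+11\sigma,c+600\sigma]$ lies both in $K$ and in the first repetition of $K'$. Lemma 3(2), applied to $K$, gives $\tau<15\sigma$. Hence $|J|>33\tau$, and $J$ contains $16\tau$ consecutive letters of a repetition of $K$.

Lemma 3(2), applied to $K'$, now gives $\sigma<15\tau$. So these $16\tau$ letters form a word of length at least $\sigma+\tau$ with both periods. By the theorem of Fine and Wilf and primitivity, $\sigma=\tau$ and the primitive words of the two cores are conjugate.

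The first $11\tau$ letters of a buffer form a clean word, whereas $K'$ has no clean factor of that length. It follows that $c'<e+12\tau$. So $g[c+11\tau,c'-12\tau]$ lies in $K$. By Lemma 3(1), each repetition of $K'$ shares $\tau$ consecutive positions with some repetition of $K$. Choose one such repetition for each. This gives a nondecreasing map $\psi:\{0,\dots,s\}\to\{0,\dots,s\}$.

Let $t$ be the primitive word of $K$. The *phase* of a repetition of either core is the residue modulo $\tau$ of the positions at which $t$ begins in its periodic extension. Repetitions sharing $\tau$ consecutive positions have the same phase, because the conjugates of $t$ are distinct. In either core, the successive phases differ by the successive data. The data are positive with sum less than $\tau$, so the $s+1$ phases are distinct. Thus $\psi$ is injective, and must be the identity. The data of the two cores are then congruent modulo $\tau$, hence equal.

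Finally, $c_i<c+11\tau$ by the choice of $i$. The clean word $g[c-\Lambda\tau,c]$ begins before $c_i$ and cannot contain $g[c_i,c_i+5\tau]$. So $c<c_i+5\tau$. The first repetitions of $K$ and $K'$ both contain the interval from $c+11\tau$ to $c+12\tau$. This gives the periodicity asserted in (b). $\square$

### 4.3 Closure under the Laws

**Proposition 2.** *For every finite set $S$ of nonempty clean words, there is an $L\in\mathcal V_E(\Sigma)$ whose set of clean words is exactly $S$.*

*Proof.* Let $n$ bound the lengths of the words in $S$. Let $\mathcal G$ be the set of guarded words having a factorization with $|f_0|\le n$. This set is finite, so
$$L=S\cup\mathcal G\Sigma^*$$
is regular. Its clean words are those of $S$. We show that $L$ is upward closed.

Let $g=p\varphi(u)q\in L$ and $g'=p\varphi(v)q$, where $u\le v$ is a law of $E$. Put $c=|p\varphi(P)|$. The words $g$ and $g'$ agree up to position $c$.

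If $g\in S$, then the law is (1), since markers contain $k$th powers, and $\varphi(W)$ is clean. Otherwise $g$ has a prefix $f\in\mathcal G$. If $c\ge h$, then $g'$ has the same prefix and we are done. If $c<h$, then $\varphi(P)$ lies in $f$, and $\varphi(W)$ is clean by Lemma 4.

We may thus assume that $\varphi(W)$ is clean. Let $\sigma$ be the length of the primitive root of $\varphi(F)$. The markers of the law become cores of scale $\sigma$. The words $\varphi(A)$ and $\varphi(Q)$ are clean and have length at least $\Lambda\sigma$. In particular, $\varphi(Q)$ begins with a buffer of scale $\sigma$.

*Law (1).* The data of the initial tuple are sound, so $g'$ has a block $B$ of scale $\sigma$ starting at $c$. If $g\in S$, or if $c\le c_1$, then $g[0,c]B\in\mathcal G$.

Otherwise $c_i<c\le c_i+|f_i|$ for some $i\ge1$. The word $g[c-\Lambda\sigma,c+\Lambda\sigma]$ is a factor of $\varphi(W)$, so it is clean. It cannot contain $g[c_i,h]$. Therefore $\Lambda\sigma<h-c_i$, and (4) gives $\sigma<\tau_i/11$. Truncating $f_i$ at $c$ and appending $B$ gives a prefix of $g'$ in $\mathcal G$.

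*Law (2).* Apply Lemma 5 to the marker on the left-hand side. Both markers begin with $\varphi(F)^k$. In case (a), the prefix $f$ is therefore unchanged.

In case (b), the prefix $f_0\cdots f_{i-1}$ is unchanged. The old marker has sound data, and so does the new one by Lemma 2. Move the beginning of the new marker from $c$ to $c_i$. By (b), its first repetition still has period $\sigma$, and now has length between $(k-11)\sigma$ and $(4k+11)\sigma$. We obtain a core of scale $\tau_i$ starting at $c_i$, followed by a buffer. This block, preceded by $f_0\cdots f_{i-1}$, is a prefix of $g'$ in $\mathcal G$.

*Law (3).* Since $\mathcal M$ does not halt, the data of the final tuple are not sound. So case (a) of Lemma 5 holds. Then $g'[0,h]$ differs from $f$ only in the last buffer, after position $c$.

Consider a factor $g'[x,y]$ in the positions of that buffer, with $y-x\le h-y$. If $y\le c$, the factor is unchanged and is clean. If $y>c$, then $y-x<h-c\le k\sigma$. In that case the factor lies in $g'[c-k\sigma,c+k\sigma]$, which is a factor of $\varphi(AQ)=\varphi(W)$. It is again clean. So the buffer has been replaced by another buffer, and $g'[0,h]\in\mathcal G$. $\square$

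## 5 Undecidability Results

### 5.1 Local Finiteness and Higman's Property

Propositions 1 and 2 give the following dichotomy.

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute a finite set $E$ of laws, defining only star-free languages, with these properties.*

1. *If $\mathcal M$ halts, then for every alphabet $\Sigma$ there is an $\ell$ such that membership in any language of $\mathcal V_E(\Sigma)$ depends only on the first $\ell+1$ letters of a word.*
2. *If $\mathcal M$ does not halt and $\{0,1\}\subseteq\Sigma$, then every finite set of nonempty factors of the period-doubling word is the set of such factors in some language of $\mathcal V_E(\Sigma)$.*

**Theorem 2.** *Fix an alphabet $\Sigma$ with at least two letters. Each of the following properties of a finite set $E$ of laws is undecidable, even among sets that define only star-free languages. Each is also undecidable when it is required for all alphabets.*

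1. *$\mathcal V_E(\Sigma)$ is finite.*
2. *The free ordered semigroup on $\Sigma$ satisfying $E$ is finite.*
3. *$\le_E$ is a well quasi-order on $\Sigma^+$.*
4. *$\mathcal V_E(\Sigma)$ has finite elasticity.*
5. *$\mathcal V_E(\Sigma)$ has finite VC dimension.*
6. *$\mathcal V_E(\Sigma)$ is identifiable from positive data with an ordinal mind change bound.*
7. *The Boolean closure of $\mathcal V_E(\Sigma)$ is identifiable in the limit from positive data.*
8. *For some $j$, every language of $\mathcal V_E(\Sigma)$ is a finite union of regular pattern languages with constant segments of length at most $j$.*

*Proof.* Suppose that $\mathcal M$ halts. By Proposition 1, $\le_E$ has finitely many equivalence classes over every alphabet. This gives (1)–(7). Each language is a union of singletons $\{u\}$ with $|u|\le\ell$ and of sets $u\Sigma^*$ with $|u|=\ell+1$, which gives (8).

Suppose that $\mathcal M$ does not halt. By Proposition 2, the nonempty clean words form an infinite antichain, and all their finite subsets are shattered. So (1)–(5) fail.

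Taking finite unions, we also obtain an infinite chain $L_1\subsetneq L_2\subsetneq\cdots$ in $\mathcal V_E(\Sigma)$. Present $L_1$ to a learner until it conjectures $L_1$, continue with $L_2$ until it conjectures $L_2$, and so on. Every finite part of this input extends to an enumeration of a member of the class. An ordinal counter would decrease infinitely often, so (6) fails.

Let $T\subseteq\Sigma^+$ be finite. Two distinct languages of $\mathcal V_E(\Sigma)$ have the same intersection with $T$. The complement of their symmetric difference contains $T$ and is not $\Sigma^+$. So $\Sigma^+$ has no telltale in the Boolean closure, and (7) fails.

Finally, given $j$, take a clean word $u$ of length $j+1$ and a language $L\in\mathcal V_E(\Sigma)$ whose only clean word is $u$. A pattern as in (8) that generates $u$ must contain a variable. Thus (8) would give a factorization $u=u_1u_2$ with $u_1\Sigma^*u_2\subseteq L$. Then $uyu\in L$ for every $y$. Since $d$ is recurrent, some such word is clean, a contradiction. $\square$

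**Corollary 1.** *No computable function of $E$ bounds the size of $\mathcal V_E(\{0,1\})$ for all $E$ that define locally finite positive varieties.*

*Proof.* Membership of a regular language in $\mathcal V_E$ can be tested in its ordered syntactic semigroup. Given such a bound, we could recognize nonhalting machines by listing the languages of $\mathcal V_{E(\mathcal M)}(\{0,1\})$ until the bound is exceeded. $\square$

### 5.2 Identification in the Limit over Two Letters

Theorem 2 does not cover identification of $\mathcal V_E(\Sigma)$ itself with unrestricted mind changes. For two letters we settle this by another reduction, based on a code on which laws can only act literally.

Let $\Theta=\{\theta_0,\dots,\theta_{N-1}\}$ and define a morphism by
$$\kappa(\theta_i)=\prod_{j=1}^{5}0^{10i+j}\,1^{10i+5+j}.$$
A *run* is a maximal factor made of equal letters. It is *complete* in a word if it has a neighbour on each side. The length of a run of $\kappa(u)$ determines its letter, its codeword and its place in that codeword. We regard binary words also as words in two variables, and write $\bar p$ for $p$ with $0$ and $1$ exchanged.

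**Lemma 6.** *Let $u\in\Theta^+$ be square-free and let $p$ be a binary word with $|p|\ge300N$. If $\varphi$ is nonerasing and $\varphi(p)$ is a factor of $\kappa(u)$, then $\varphi$ is the identity or exchanges $0$ and $1$.*

*Proof.* If $ZZ$ is a factor of $\kappa(u)$, then $Z$ has no complete run. Indeed, the sequence of complete runs of $Z$ would occur twice, separated by at most two runs. The codewords meeting these occurrences would give two adjacent or overlapping occurrences of a factor of $u$, hence a square in $u$.

It follows that $\kappa(u)$ contains no $(10N+1)$th power. So $p$ contains each letter at least three times. A word $ab^iab^ja$ contains $(ab^i)^2$ or $(b^ja)^2$, so each letter occurs in a square of $p$. Therefore $\varphi(0)$ and $\varphi(1)$ have at most two runs each.

Codewords are shorter than $100N$, so $\varphi(p)$ contains a codeword with a letter on each side. It thus has complete runs of five consecutive lengths for each letter.

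Suppose that one of the two images contains both letters. Then, for some letter $a$, neither image is a power of $a$. Every complete run of $a$ consists of the final $a$'s of one image and the initial $a$'s of the next. This allows at most four lengths, a contradiction. So the images are powers of distinct letters. Their lengths divide consecutive integers, and hence equal $1$. $\square$

**Theorem 3.** *It is undecidable, given a finite set $E$ of laws, whether $\mathcal V_E(\{0,1\})$ is identifiable in the limit from positive data.*

*Proof.* Take a deterministic Turing machine with a one-way infinite tape, initial state $q_0$ and blank $\square$, that moves at every step and never leaves the tape. Let $\Delta$ consist of the tape symbols, the heads (state, symbol) and two brackets. Consider the usual rules for steps of the machine on two adjacent cells, together with
$$\gamma\gamma'\gamma''\to[\,(q_0,\square)\,],\qquad ]\,\gamma\to\square\,]\qquad(\gamma,\gamma',\gamma''\in\Delta).$$
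All the rules preserve length. If the machine halts on the blank tape, every sufficiently long word derives a word containing a halting head.

If it does not halt, no halting head is derivable from $\square^n$. Indeed, the rules preserve the following invariant. Each maximal bracket-free factor containing a head is a factor of a reachable configuration; if the factor is followed by $]$, that configuration is blank to its right.

Let $\Theta=\Delta\times\{0,1,2\}$, with $N=|\Theta|$ and $\ell=300N$. Let the rules act on the first track and leave the second unchanged. Call a binary word $p$ *fatal* in either of two cases:

- $|p|=\ell$, and neither $p$ nor $\bar p$ is a factor of a word of $\kappa(\Theta^+)$;
- $p=\kappa(\theta\omega)$, where $\theta$ carries a halting head and $\omega\in\Theta^\ell$.

Let $E$ consist of the laws
$$\kappa(\rho\omega)\le\kappa(\lambda\omega)\qquad\text{for each rule }\lambda\to\rho\text{ and each }\omega\in\Theta^\ell,$$
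and, for each fatal $p$ and new variables $x,y,z$, the laws
$$z\le p,\qquad z\le xp,\qquad z\le py,\qquad z\le xpy .$$
A word with a fatal factor is then above every word.

Suppose that the machine halts, and let $w$ be a long word without fatal factors. Each factor of length $\ell$ occurs in $\kappa(\Theta^+)$ or in its image under the exchange of letters. Consecutive factors share complete runs, so the same alternative holds for all of them. Hence $w$ or $\bar w$ is a word of $\kappa(\Theta^+)$, apart from a bounded prefix and suffix.

The order $\le_E$ is invariant under exchanging the letters, so we may assume this of $w$. Simulating the machine shows that $w$ is above a word with a fatal factor. Thus all sufficiently long words are above every word, and are equivalent. The class $\mathcal V_E(\{0,1\})$ is finite, hence identifiable.

Suppose that the machine does not halt. Given $n$, choose $u\in\Theta^n$ with a blank first track and a square-free second track. Let $D$ be the set of words $\kappa(u')$ with $u'$ derivable from $u$. The set $D$ is finite and nonempty, its words have length at least $n$, and every such $u'$ is square-free.

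By Lemma 6, a fatal word can have an instance in a word of $D$ only under the identity or the exchange of letters. The same holds for the words $\kappa(\lambda\omega)$. This excludes fatal words of the first kind. For coded words, the lengths of complete runs exclude the exchange and force the occurrence to be aligned with the codewords. So fatal words of the second kind are excluded too, and an instance of $\kappa(\lambda\omega)$ comes from an occurrence of $\lambda\omega$ in $u'$.

Therefore $D$ is downward closed. Its complement belongs to $\mathcal V_E(\{0,1\})$ and contains all nonempty words shorter than $n$. As $n$ is arbitrary, $\{0,1\}^+$ has no telltale, and the class is not identifiable. $\square$

## 6 Conclusions

For finitely many identities, one can decide whether the corresponding variety of languages is locally finite. We have shown that for inequalities this is impossible, even for star-free languages. The same holds for Higman's property and for inclusion in the pattern classes studied in [1, 4]. Hence no algorithm can recognize, from the defining laws, all the positive varieties to which these methods of inference apply.

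Two questions are not settled here. Our laws use nonempty substitutions, and we do not know whether Theorem 2 holds for varieties of ordered monoids, where variables may be erased. Also, Theorem 3 concerns two letters, and does not show that identifiability in the limit over all alphabets simultaneously is undecidable.
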